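\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{The worst-case convergence of conjugate gradients for a balanced symmetric matrix with positive elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an $n\times n$ balanced symmetric matrix $T$ with positive elements, Yan and Xu gave an approximate inverse $S$ that depends only on the diagonal of $T$. We ask how fast the conjugate gradient method converges when it is preconditioned by $S$. Let $E_k(\kappa)$ be the worst relative error in the energy norm after $k$ steps in exact arithmetic, over all $n$, all right-hand sides and all $T$ whose off-diagonal elements have ratios at most $\kappa$. We prove that $E_k(\kappa)\to e^{-2s^2}$ as $\kappa\to\infty$ and $k/\sqrt\kappa\to s>0$, whereas the Chebyshev bound gives $1/\cosh 2s$. For $\epsilon\le1/2$ and $\log(1/\epsilon)=o(\kappa)$, the worst-case number of steps needed for accuracy $\epsilon$ is asymptotic to $\sqrt{(\kappa/2)\log(1/\epsilon)}$. We determine this number up to absolute constants for all $\kappa\ge2$ and $\epsilon\le1/2$, and show that $\sqrt k\,E_k(\kappa)^{1/k}\to(\kappa-1)/\sqrt{8\kappa}$ as $k\to\infty$ for fixed $\kappa>1$.
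\end{abstract}

\end{frontmatter}

\section{Introduction}

In the iterative solution of linear equations, an approximate inverse is judged by the number of iterations that it leaves to be done. We study this number for an $n\times n$ matrix $T=(t_{i,j})$, $n\ge3$, satisfying
\begin{equation}\label{balanced}
t_{i,j}=t_{j,i}>0,\qquad t_{i,i}=\sum_{j\ne i}t_{i,j}.
\end{equation}
Let $m$ and $M$ be its smallest and largest off-diagonal elements, $D$ its diagonal part, $t_{..}=\tr T$, and $\one$ the vector of ones. Yan and Xu \cite{YX} introduced
\[
S=D^{-1}-\one\one^\top/t_{..}
\]
and showed that the elements of $T^{-1}-S$ are $O(M^2/(m^3n^2))$. For diagonally dominant matrices, see \cite{Yan} and the sharp bound on $\|T^{-1}\|_\infty$ in \cite{HLW}. Iterative algorithms are the first motivation given in \cite{YX}, but the rate that $S$ delivers does not seem to have been examined. We ask how fast the conjugate gradient (CG) method \cite{HS} converges, in the worst case, when it is preconditioned by $S$.

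The matrix $S$ is singular, since $ST\one=0$, but the component of the solution of $Tx=b$ along $\one$ is explicit. As in deflated CG \cite{Nic}, we start from $x_0=(\one^\top b)\one/(2t_{..})$. The $k$th iterate $x_k$ minimizes $\|x-x_k\|_T$ over
\[
x_0+\operatorname{span}\{(ST)^jS(b-Tx_0):0\le j<k\},
\]
where $\|y\|_T^2=y^\top Ty$. Define
\[
e_k(T)=\max_{b:\,x\ne x_0}\frac{\|x-x_k\|_T}{\|x-x_0\|_T},
\qquad
E_k(\kappa)=\sup_{n\ge3,\ M/m\le\kappa}e_k(T).
\]

Two standard estimates apply. The contraction argument in \cite{YX}, a version of Hopf's inequality \cite{Hopf}, places the nonzero eigenvalues of $ST$ within $\frac{nM-(n-2)m}{nM+(n-2)m}$ of $1$. For large $n$ and $\kappa$, the Chebyshev bound then gives accuracy $\epsilon$ after about $\frac12\sqrt\kappa\log(2/\epsilon)$ steps. There are also superlinear bounds of the form $(C/k)^{k/2}$, based on the Frobenius norm \cite{Winther,AK}. In the worst case $C$ is at least of order $\kappa$, so these say nothing when $k=o(\kappa)$. We show that superlinear convergence begins on the scale $k\asymp\sqrt\kappa$, and that on this scale the worst-case convergence curve tends to the Gaussian $e^{-2k^2/\kappa}$.

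\section{Explicit bounds on the convergence rate}

Put $u=\kappa-1$, and let $N(\kappa,\epsilon)$ be the least $k$ with $E_k(\kappa)\le\epsilon$. Logarithms are natural, and $\asymp$ denotes equality up to absolute constant factors.

\begin{theorem}\label{main}
Let $\kappa>1$ and $k\ge1$.

\textup{(a)} We have
\[
\exp\Big(-\frac{2k^2}{u-2\sqrt{u(k+1)}}\Big)\le E_k(\kappa)\le
\exp\Big(-\frac{k}{k+2}\cdot\frac{2k^2}{\kappa+4k+2}\Big),
\]
where the lower bound requires $u>4(k+1)$. In particular, $\log E_k(\kappa)\sim-2k^2/\kappa$ whenever $k\to\infty$ and $k/\kappa\to0$.

\textup{(b)} If $\kappa\ge2$, then
\[
(1+800k/\kappa)^{-k}\le E_{2k}(\kappa)\le(1+k/\kappa)^{-k}.
\]

\textup{(c)} For fixed $\kappa$,
\[
\lim_{k\to\infty}\sqrt k\,E_k(\kappa)^{1/k}=\frac{\kappa-1}{\sqrt{8\kappa}}.
\]
\end{theorem}

\begin{corollary}\label{count}
Let $\kappa\ge2$, $0<\epsilon\le1/2$ and $\ell=\log(1/\epsilon)$. Then
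\[
N(\kappa,\epsilon)\asymp\sqrt{\kappa\ell}+\frac{\ell}{\log(2+\ell/\kappa)}.
\]
Moreover, $N(\kappa,\epsilon)\sim\sqrt{\kappa\ell/2}$ as $\ell/\kappa\to0$, and $N(\kappa,\epsilon)\sim2\ell/\log(\ell/\kappa)$ as $\ell/\kappa\to\infty$.
\end{corollary}

We first reduce the problem to polynomial approximation. After scaling, the off-diagonal elements of $T$ lie in $[1,\kappa]$. Write $d_i=t_{i,i}$ and $A=T-D$. The stochastic matrix $D^{-1}A$ has eigenvalues $\lambda_1=1$ and $\lambda_2,\dots,\lambda_n\in(-1,1)$. Choose $D$-orthonormal eigenvectors $f_j$, with $f_1=\one/\sqrt{t_{..}}$, and put $\mu_j=1+\lambda_j$. Then
\begin{equation}\label{spectral}
T^{-1}=\sum_{j\ge1}\mu_j^{-1}f_jf_j^\top,\qquad S=\sum_{j\ge2}f_jf_j^\top .
\end{equation}
Thus $x-x_0$ is an arbitrary combination of $f_2,\dots,f_n$, and $STf_j=\mu_jf_j$ for $j\ge2$. It follows that $e_k(T)=c_k(\{\mu_2,\dots,\mu_n\})$, where, for a finite set $\Sigma\subset(0,\infty)$,
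\[
c_k(\Sigma)=\max_w\ \min_{\deg p\le k,\ p(0)=1}\Big(\sum_{\mu\in\Sigma}w_\mu\,p(\mu)^2\Big)^{1/2}
\]
and $w$ ranges over probability vectors.

Clearly $c_k(\Sigma)=0$ if $|\Sigma|\le k$. Otherwise we use the classical formula of Greenbaum \cite{Green},
\begin{equation}\label{green}
c_k(\Sigma)=\min_{\deg p\le k,\ p(0)=1}\ \max_{\mu\in\Sigma}|p(\mu)|
=\max_{\Sigma'\subset\Sigma,\ |\Sigma'|=k+1}\frac1{|Q_{\Sigma'}(0)|}.
\end{equation}
Here $Q_{\Sigma'}$ is the polynomial of degree $k$ that takes the values $1$ and $-1$ alternately at the ordered points of $\Sigma'$. In particular, $c_k$ is continuous on sets of $k+1$ distinct points.

The first lemma solves the extremal problem for CG under a constraint on the trace of the inverse.

\begin{lemma}\label{cg}
Let $L,\Gamma>0$, and let $\Sigma\subset(0,L]$ be finite. If $\sum(L/\mu-1)\le\Gamma$ for every choice of $k+1$ distinct points $\mu\in\Sigma$, then
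\[
c_k(\Sigma)\le(1+2k/\Gamma)^{-k}.
\]
For all $k$, $L$ and $\Gamma$, equality holds for some set of $k+1$ points whose largest point is $L$ and for which $\sum(L/\mu-1)=\Gamma$.
\end{lemma}

\begin{proof}
By scaling and \eqref{green}, we may take $L=1$ and $|\Sigma|=k+1$. Let $G$ be a symmetric matrix of order $k+1$ with spectrum $\Sigma$, and run CG for $G$ from a worst initial error $y_0$. The errors $y_0,\dots,y_k$ are nonzero, and $y_{k+1}=0$. Put $\eta_j=\|y_j\|_G$. The residuals $r_j=Gy_j$ are mutually orthogonal, and $y_j$ is $G$-orthogonal to $y_i-y_j$ for $i\le j$. Hence, with $R=(r_0,\dots,r_k)$, the matrix $\Delta=R^\top R$ is diagonal and nonsingular, and
\[
K:=R^\top G^{-1}R=\big(\eta_{\max(i,j)}^2\big)_{i,j=0}^k .
\]
We have $K=U\diag(\eta_j^2-\eta_{j+1}^2)U^\top$, where $U$ is the upper triangular matrix of ones. Therefore the $\eta_j$ decrease strictly and, with $z_{k+1}=0$,
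\begin{equation}\label{string}
z^\top K^{-1}z=\sum_{j=0}^k\frac{(z_j-z_{j+1})^2}{\eta_j^2-\eta_{j+1}^2}.
\end{equation}
Since $G\preceq I$, we have $K\succeq\Delta$, and so $\Delta^{-1}\succeq K^{-1}$. Taking $z_j=(-1)^j\eta_j$ gives
\begin{equation}\label{sumrule}
\tr G^{-1}=\tr(\Delta^{-1}K)=z^\top\Delta^{-1}z\ge z^\top K^{-1}z
=k+1+\sum_{j=0}^{k-1}\frac{2}{\eta_j/\eta_{j+1}-1}.
\end{equation}
The function $1/(e^g-1)$ is convex for $g>0$. By Jensen's inequality,
\[
\Gamma\ge\frac{2k}{(\eta_0/\eta_k)^{1/k}-1},
\]
which is the asserted bound.

For equality, set $\eta_j=(1+2k/\Gamma)^{-j}$ for $0\le j\le k$ and $\eta_{k+1}=0$, and define $K$ and $z$ from these numbers as above. By \eqref{string}, $K^{-1}$ is positive definite and tridiagonal, with negative elements next to the diagonal. Hence $(K^{-1}z)_j$ has the sign of $z_j$, and there is a positive diagonal matrix $\Delta$ with $\Delta^{-1}z=K^{-1}z$.

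Put $G=\Delta^{1/2}K^{-1}\Delta^{1/2}$. It is irreducible and tridiagonal, so its eigenvalues are simple. It fixes the alternating vector $\Delta^{-1/2}z$. After changing the sign of every second coordinate, the Perron--Frobenius theorem shows that its largest eigenvalue is $1$. Equality holds in \eqref{sumrule}, so $\tr G^{-1}=k+1+\Gamma$.

Let $y_j$ be column $j$ of $\Delta^{-1/2}K$. Then $Gy_j$ is a multiple of the $j$th coordinate vector, and $\|y_j\|_G=\eta_j$. The span of $Gy_0,\dots,G^ky_0$ consists of the vectors with last coordinate zero. It contains $y_k-y_0$ and is orthogonal to $Gy_k$. Thus $y_k$ is the $k$th CG error from $y_0$, and the bound is attained.
\end{proof}

Next we bound three spectral sums. The constant $2$ in the Gaussian law comes from the coefficient of $u$ in the first of them.

\begin{lemma}\label{traces}
Put $H=u^2/(4\kappa)$. For every set $J$ of $r$ indices,
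\begin{equation}\label{recip}
\sum_{j\in J}\frac2{\mu_j}\le\frac{nu+4r(n-1)}{n-2}.
\end{equation}
Furthermore,
\begin{equation}\label{squares}
\sum_{j\ge2}\frac{\lambda_j^2}{1-\lambda_j^2}\le2\kappa,
\qquad
\sum_{j\ge2}\lambda_j^2\le H+\frac{H+1}{n-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $B=(b_{i,j})=A-\one\one^\top+I$. Its elements lie in $[0,u]$, and its row sums are $d_i-(n-1)$. The eigenvalues $\theta_j$ of $D^{-1}B$ therefore lie in $(-1,1)$. Put $\sigma_j=\sum_ib_{i,j}/d_i$, so that $\sum_j\sigma_j\le n$.

The symmetric matrix $F=D-BD^{-1}B$ has nonpositive off-diagonal elements and row sums $(n-1)(1+\sigma_j)$. Hence $F\succeq(n-1)\diag(1+\sigma_j)$. The matrix $BD^{-1}B$ is positive semidefinite, and its $j$th diagonal element is at most $u\sigma_j$. Using $\sigma/(1+\sigma)\le(1+\sigma)/4$, we get
\[
\sum_j\frac{\theta_j^2}{1-\theta_j^2}=\tr(F^{-1}BD^{-1}B)
\le\frac{u}{n-1}\sum_j\frac{\sigma_j}{1+\sigma_j}\le\frac{nu}{2(n-1)}.
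\]
Since $B$ is nonnegative, $\sum_j\theta_j^3/(1-\theta_j^2)=\sum_{i\ge1}\tr(D^{-1}B)^{2i+1}\ge0$. Subtracting this gives
\[
\sum_j\frac{\theta_j^2}{1+\theta_j}\le\frac{nu}{2(n-1)}.
\]
As $1/(1+\theta)\le2+\theta^2/(1+\theta)$, any $r$ of the numbers $1/(1+\theta_j)$ sum to at most $2r+nu/(2(n-1))$. Diagonal dominance gives $D+B\succeq(n-1)I$, so
\[
T\succeq D+B-I\succeq\frac{n-2}{n-1}(D+B).
\]
Now \eqref{recip} follows from the Courant--Fischer theorem.

For \eqref{squares}, let $p_i^\top$ be row $i$ of $D^{-1}A$, let $\Pi=I-\one\one^\top/n$, and put $g_i=\Pi p_i=p_i-\one/n$. For $j\ge2$, the numbers $p_i^\top f_j=\lambda_jf_j(i)$ have mean zero with respect to the weights $d_i$. Consequently
\begin{equation}\label{centre}
\lambda_j^2=\sum_id_i(p_i^\top f_j)^2\le\sum_id_i(g_i^\top f_j)^2 .
\end{equation}
With $n_+=n-2$ and $n_-=n$, every vector $z$ satisfies
\[
z^\top(D\pm A)z=\sum_{i<j}t_{i,j}(z_i\pm z_j)^2\ge n_\pm\|\Pi z\|_2^2 .
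\]
Take $z=\sum_{j\ge2}(g_i^\top f_j)f_j/(1\pm\lambda_j)$. Then $z^\top(D\pm A)z=g_i^\top z\le\|g_i\|_2\|\Pi z\|_2$, and hence
\[
\sum_{j\ge2}\frac{(g_i^\top f_j)^2}{1\pm\lambda_j}=g_i^\top z
\le\frac{\|g_i\|_2^2}{n_\pm}\le\frac{\|p_i\|_2^2}{n_\pm}\le\frac{\kappa}{n_\pm d_i}.
\]
By \eqref{centre}, $\sum_{j\ge2}\lambda_j^2/(1\pm\lambda_j)\le n\kappa/n_\pm$. Averaging over the two signs proves the first inequality in \eqref{squares}.

The second is a Kantorovich estimate. From $(\kappa-t_{i,j})(t_{i,j}-1)\ge0$,
\[
\sum_{j\ne i}t_{i,j}^2\le(\kappa+1)d_i-(n-1)\kappa\le\frac{(H+1)d_i^2}{n-1}.
\]
Therefore
\[
1+\sum_{j\ge2}\lambda_j^2=\sum_{i\ne j}\frac{t_{i,j}^2}{d_id_j}
\le\sum_{i\ne j}\frac{t_{i,j}^2}{d_i^2}\le\frac{n(H+1)}{n-1}.\qedhere
\]
\end{proof}

For the lower bounds we need matrices with prescribed eigenvalues. Given a finite probability space $(\Omega,\nu)$ and a symmetric function $W:\Omega^2\to[1,\kappa]$, define
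\[
(P\phi)(x)=\frac{\sum_yW(x,y)\phi(y)\nu(y)}{\sum_yW(x,y)\nu(y)}.
\]
Call a finite set $\Lambda\subset(-1,1)$ \emph{attainable} if all its nonzero elements are eigenvalues of one such operator $P$.

\begin{lemma}\label{blowup}
If $\Lambda$ is attainable, then $E_k(\kappa)\ge c_k(1+\Lambda)$ for all $k$.
\end{lemma}

\begin{proof}
Discard the points of mass zero and split one point into two copies, so that $0$ is also an eigenvalue. Divide $\{1,\dots,n\}$ into classes of sizes $n_x$, with $n_x/n\to\nu(x)$. For $i\ne j$ in the classes $x$ and $y$, put $t_{i,j}=W(x,y)$, and define the diagonal by \eqref{balanced}. On vectors that are constant on each class, $D^{-1}A$ acts as the matrix $((n_y-\delta_{x,y})W(x,y))$ with its rows normalized to sum to one. This matrix tends to $P$. Each element of $\Lambda$ is thus a limit of eigenvalues $\lambda_j$ with $j\ge2$, and the assertion follows from \eqref{green}.
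\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
If $n\le k+1$, then $e_k(T)=0$, so let $n\ge k+2$. By \eqref{recip} with $r=k+1$, Lemma \ref{cg} applies with $L=2$ and
\[
\Gamma+k=\frac{n}{n-2}(\kappa+4k+2).
\]
Since $\log(1+2k/\Gamma)\ge2k/(\Gamma+k)$, we obtain
\begin{equation}\label{finite}
e_k(T)\le\exp\Big(-\frac{n-2}{n}\cdot\frac{2k^2}{\kappa+4k+2}\Big).
\end{equation}
This gives the upper bound, because $(n-2)/n\ge k/(k+2)$.

For the lower bound, we claim that $\Lambda$ is attainable whenever
\begin{equation}\label{budget}
\sum_{\lambda\in\Lambda}\frac{|\lambda|}{1-|\lambda|}\le\frac u2 .
\end{equation}
For each nonzero $\lambda$, take two points $x^+$ and $x^-$, each of mass $\alpha=|\lambda|/(u(1-|\lambda|))$. Give any remaining mass to one further point. Put $W(x^+,x^-)=W(x^-,x^+)=\kappa$ if $\lambda<0$, and $W(x^+,x^+)=W(x^-,x^-)=\kappa$ if $\lambda>0$. Let all other values of $W$ be $1$. The function equal to $\pm1$ at $x^\pm$ and zero elsewhere is an eigenfunction of $P$, with eigenvalue $\operatorname{sign}(\lambda)\,u\alpha/(1+u\alpha)=\lambda$. This proves the claim.

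Now let $\delta=\sqrt{(k+1)/u}<1/2$, and let $\Sigma$ be the extremal set of Lemma \ref{cg} for $L=2-2\delta$ and $\Gamma=u(1-2\delta)$. Then
\[
\sum_{\mu\in\Sigma}\frac1\mu=\frac{\Gamma+k+1}{L}=\frac{u(1-\delta)}2 .
\]
Put $\Lambda=\Sigma-1$. A point $\mu\le1$ contributes less than $1/\mu$ to the sum in \eqref{budget}. The points $\mu>1$ contribute at most $(k+1)/(2\delta)=u\delta/2$ in total. Hence $\Lambda$ is attainable, and Lemma \ref{blowup} gives
\[
E_k(\kappa)\ge(1+2k/\Gamma)^{-k}\ge e^{-2k^2/\Gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Using polynomials in $\mu(2-\mu)$ in \eqref{green}, we have
\[
e_{2k}(T)\le c_k(\{1-\lambda_j^2:j\ge2\}).
\]
The upper bound follows from \eqref{squares} and Lemma \ref{cg}, with $L=1$ and $\Gamma=2\kappa$.

For the lower bound, take $L=1$ and $\Gamma=u^2/(100\kappa)\ge\kappa/400$. Write the extremal set of Lemma \ref{cg} as $\Sigma=\{1,1-a_1^2,\dots,1-a_k^2\}$ with $a_j>0$, so that $\sum_ja_j^2/(1-a_j^2)=\Gamma$. Let $\Lambda=\{0,\pm a_1,\dots,\pm a_k\}$. The polynomial $Q_\Sigma(\mu(2-\mu))$ alternates between $1$ and $-1$ on the $2k+1$ points of $1+\Lambda$. By \eqref{green},
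\[
c_{2k}(1+\Lambda)=c_k(\Sigma)=(1+2k/\Gamma)^{-k}.
\]
It remains to show that $\Lambda$ is attainable.

We divide the $a_j$ into groups, and write $h^2$ for the sum of the squares in a group. Each $a_j\ge1/2$ forms its own group, for which $h/(1-h)\le3h^2/(1-h^2)$. The others are collected greedily into groups with $1/4\le h^2<1/2$, for which $h/(1-h)\le5h^2$. At most one group with $h<1/2$ is left, and it has $h/(1-h)\le2\sqrt\Gamma$. Thus
\begin{equation}\label{groups}
\sum_{\text{groups}}\frac{h}{1-h}\le5\Gamma+2\sqrt\Gamma\le\frac u{20}+\frac u5=\frac u4 .
\end{equation}

For a group with index set $J$, put $\alpha=h/(u(1-h))$. Take points $(j,s)\in J\times\{\pm1\}$ of mass $\alpha a_j^2/h^2$, and points $y\in\{\pm1\}^J$ of equal masses with sum $2\alpha$. The group uses mass $4\alpha$, so by \eqref{groups} all groups fit disjointly into one probability space. Within each group, put $W=\kappa$ between $(j,s)$ and $y$ if $y_j=s$. Let all other values of $W$ be $1$.

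Let $\phi_j$ equal $s$ at $(j,s)$, let $\psi_j$ equal $y_j$ at $y$, and let both vanish elsewhere. At each point of the group the denominator of $P$ is $1+u\alpha$, and
\[
P\psi_j=h\phi_j,\qquad P\phi_j=(a_j^2/h)\psi_j .
\]
Hence $\pm a_j$ are eigenvalues of $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
The asserted limit is $\sqrt{H/2}$. For the upper bound, suppose that $e_k(T)>0$, so that $n\ge k+2$, and put $H_k=H+(H+1)/k$. By \eqref{green}, some worst-case probability vector is supported on $k+1$ of the $\lambda_j$, $j\ge2$. The Jacobi matrix of this measure has these points as its eigenvalues. By \eqref{squares}, its squared Frobenius norm is at most $H_k$.

Let $\pi_k$ be the monic orthogonal polynomial of degree $k$ for this measure. Its norm is the product of the $k$ superdiagonal elements of the Jacobi matrix, which is at most $(H_k/(2k))^{k/2}$ by the arithmetic--geometric mean inequality. Its zeros $\zeta_i$ are the eigenvalues of the leading $k\times k$ block. They satisfy $\sum_i\zeta_i^2\le H_k$ and $1+\zeta_i\ge\min_j\mu_j\ge1/(2\kappa)$, since $T\succeq(n-2)I$ and $D\preceq(n-1)\kappa I$. Hence
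\[
-\log|\pi_k(-1)|\le\sum_i\frac{|\zeta_i|}{1+\zeta_i}\le2\kappa\sqrt{kH_k}.
\]
The choice $p(\mu)=\pi_k(\mu-1)/\pi_k(-1)$ gives
\[
E_k(\kappa)\le\Big(\frac{H_k}{2k}\Big)^{k/2}\exp\big(2\kappa\sqrt{kH_k}\big),
\]
so the upper limit is at most $\sqrt{H/2}$.

For the lower bound, fix $0<\beta<H$, and put
\[
\omega=\sqrt{2\beta/k},\qquad\Lambda=\{\omega\cos(j\pi/k):0\le j\le k\}.
\]
Let $C_k$ be the Chebyshev polynomial of degree $k$. For large $k$, \eqref{green} gives
\[
c_k(1+\Lambda)=1/C_k(1/\omega)\ge(\omega/2)^k=(\beta/(2k))^{k/2}.
\]
It suffices to show that $\Lambda$ is attainable for all large $k$, and then to let $\beta\uparrow H$.

\emph{Choice of parameters.} The function $H(\rho)=u^2\rho(1-\rho)/(1+u\rho)^2$ equals $H$ at $\rho=1/(\kappa+1)$. Independently of $k$, choose a rational $\rho\in(0,1)$ with denominator $v$, an integer $q\ge2$ and $\gamma\in(0,1)$ such that
\[
\beta<\gamma^2(1-1/q)H(\rho).
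\]
Put $\delta=(1-\gamma)v^{-3/2}$. Let $V$ be the space of vectors in $\mathbb R^v$ with sum zero. For a subset $Y\subset\{1,\dots,v\}$ of size $\rho v$, let $\chi(Y)=\one_Y-\rho\one\in V$. If $Y$ is uniformly random, then by symmetry $\chi(Y)$ has mean zero, and its covariance is $v\rho(1-\rho)/(v-1)$ times the identity on $V$.

Divide the positive elements of $\Lambda$, in order, into groups of $v-1$, with at most one incomplete group. Let $a_g$ be the largest element of group $g$. Call $g$ good if it is complete and all its elements are at least $(1-\delta)a_g$. Consecutive elements differ by at most $\omega\pi/k$, so a complete group is good if $a_g\ge\omega v\pi/(k\delta)$. The number of other groups is therefore bounded as $k\to\infty$.

Put $\gamma_g=\gamma$ for good groups and $\gamma_g=\delta$ for the others. Let $R_g$ be a symmetric operator on $V$ with eigenvalues $\gamma_ga/a_g$, $a\in g$, completed by zeros. For a good group, each coordinate of $R_g\chi(Y)$ is within $\delta\sqrt v=(1-\gamma)/v$ of the same coordinate of $\gamma\chi(Y)$. For any other group, it is within this distance of zero. Since $\min(\rho,1-\rho)\ge1/v$, in both cases
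\begin{equation}\label{range}
0\le\rho+(R_g\chi(Y))_i\le1 .
\end{equation}
Give group $g$ the weight
\[
w_g=\frac{q^2(v-1)a_g^2}{\gamma_g^2H(\rho)}.
\]
Then $\max_gw_g=O(1/k)$. A Riemann sum shows that $\sum_g(v-1)a_g^2\to\beta/2$, and hence
\[
\sum_gw_g\to\frac{q^2\beta}{2\gamma^2H(\rho)}<\binom q2 .
\]
For large $k$ we can thus assign the groups greedily to the two-element subsets $e$ of $\{1,\dots,q\}$, so that each $e$ receives total weight at most $1$.

\emph{The function $W$.} A random point $x=(l,(z_e)_e,(Y_g)_g)$ of $\Omega$ has independent coordinates. The label $l$ is uniform on $\{1,\dots,q\}$, and each $Y_g$ is a uniform subset of size $\rho v$. The coordinate $z_e$ equals $(g,i)$ with probability $w_g/v$, for each $g$ assigned to $e$ and $1\le i\le v$. With the remaining probability it takes a dummy value.

For points $x,x'$ with $l<l'$ and $z_{\{l,l'\}}=(g,i)$, put
\[
Z(x,x')=Z(x',x)=(R_g\chi(Y'_g))_i .
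\]
Let $Z=0$ in all other cases, and put $W=1+u(\rho+Z)$. By \eqref{range}, the values of $W$ lie in $[1,\kappa]$. Since $R_g\chi(Y)$ has mean zero and coordinate sum zero, the rows of $Z$ have mean zero. Hence $P$ acts on functions of mean zero as $u/(1+u\rho)$ times the integral operator $Z$.

Let $g$ be assigned to $e=\{l_1<l_2\}$, let $a\in g$, and let $y\in V$ be an eigenvector of $R_g$ with eigenvalue $c=\gamma_ga/a_g$. Define $\phi(x)=y_i$ if $l=l_1$ and $z_e=(g,i)$, and $\psi(x)=y^\top\chi(Y_g)$ if $l=l_2$. Let both functions vanish elsewhere. They have mean zero on each label class. By independence, only the pair $e$ and the group $g$ contribute to $Z\phi$ and $Z\psi$, and
\[
Z\phi=\frac{cw_g}{qv}\,\psi,\qquad Z\psi=\frac{cv\rho(1-\rho)}{q(v-1)}\,\phi .
\]
Therefore $P$ has the eigenvalues
\[
\pm\frac cq\sqrt{\frac{w_gH(\rho)}{v-1}}=\pm a,
\]
and $\Lambda$ is attainable.
\end{proof}

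\begin{proof}[Proof of Corollary \ref{count}]
The sequence $E_k(\kappa)$ is nonincreasing. Let $\Phi(k)=k\log(1+k/\kappa)$. Part (b) gives
\[
\Phi(k)\le-\log E_{2k}(\kappa)\le\Phi(800k).
\]
The real solution $k_*$ of $\Phi(k_*)=\ell$ satisfies $k_*\ge\sqrt{\kappa\ell}>1$, so $N(\kappa,\epsilon)\asymp k_*$. Considering $\ell\le\kappa$ and $\ell>\kappa$ separately, we find $k_*\asymp\sqrt{\kappa\ell}+\ell/\log(2+\ell/\kappa)$.

If $\ell/\kappa\to0$, then $k_0=\sqrt{\kappa\ell/2}$ tends to infinity and is $o(\kappa)$. Applying part (a) with $k\sim(1\pm\delta)k_0$, for any fixed small $\delta>0$, gives $N(\kappa,\epsilon)\sim k_0$. If $k/\kappa\to\infty$, part (b) gives $-\log E_k(\kappa)\sim\frac k2\log(k/\kappa)$, and the last assertion follows in the same way.
\end{proof}

\section{Discussion}

It is well known that the distribution of the eigenvalues can make CG much faster than the Chebyshev bound suggests. Axelsson and Lindskog \cite{AL} treated outlying eigenvalues, and Spielman and Woo \cite{SW} combined their estimate with a trace bound for graph preconditioners. Beckermann and Kuijlaars \cite{BK} obtained convergence curves from a given limiting eigenvalue distribution, and their curve for equally spaced eigenvalues is initially of Gaussian type. In Theorem \ref{main} no distribution is given, and the worst one has to be found and realized by matrices with bounded elements. Lemma \ref{cg} rests on the orthogonality relations of \cite{HS}. It is a sharp form, for spectra on one side of $L$, of the trace-class estimates that go back to Winther \cite{Winther}, and it remains informative when $k$ is much smaller than $\Gamma$. The use of mutually orthogonal blocks in part (c) is in the spirit of Kharaghani's construction, as applied to graph eigenvalues by Nikiforov \cite{Nik}.

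Our bounds also improve $S$ in the norm $\|X\|=\max_{i,j}|x_{i,j}|$ used in \cite{YX}. Let $p$ be a polynomial of degree at most $k$ with $p(0)=1$ and $\max_{j\ge2}|p(\mu_j)|=e_k(T)$. Define the polynomial $\varphi$ by $1-\mu\varphi(\mu)=(1-\mu)^2p(\mu)$, and put $S_k=\varphi(ST)S+\one\one^\top/(2t_{..})$. By \eqref{spectral},
\[
T^{-1}-S_k=\sum_{j\ge2}p(\mu_j)\frac{(1-\mu_j)^2}{\mu_j}f_jf_j^\top .
\]
Without the factors $p(\mu_j)$, the sum over all $j\ge1$ is $T^{-1}-2D^{-1}+D^{-1}TD^{-1}$. Its diagonal elements are $(T^{-1})_{i,i}-1/t_{i,i}\le\|T^{-1}-S\|$. The Cauchy--Schwarz inequality therefore gives
\[
\|T^{-1}-S_k\|\le E_k(\kappa)\,\|T^{-1}-S\| .
\]

A simple example shows that the Gaussian rate requires the polynomial to depend on $T$. By \eqref{budget}, every single point $\lambda$ with $|\lambda|\le(\kappa-1)/(\kappa+1)$ is attainable. An iteration whose error polynomial is chosen from $k$ and $\kappa$ alone thus has worst-case error at least $1/C_k\big((\kappa+1)/(\kappa-1)\big)$. As $\kappa\to\infty$ and $k/\sqrt\kappa\to s>0$, this tends to $1/\cosh2s$, while the worst-case error of CG tends to $e^{-2s^2}$. In the crossover range $k\asymp\kappa$, we have determined $\log E_k(\kappa)$ only up to constant factors. We also note that the lower bounds are obtained by letting $n\to\infty$, and that all statements concern exact arithmetic.

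Finally, the Gaussian law extends to symmetric matrices with positive elements and $t_{i,i}\ge\sum_{j\ne i}t_{i,j}$, when CG is preconditioned by $D^{-1}$. Here $\kappa$ still bounds only the ratios of the off-diagonal elements, and the diagonal may be arbitrarily large. The eigenvalues of $D^{-1}T$ remain in $(0,2]$. In the proof of \eqref{recip}, the row sums of $F$ are now at least $(n-1)(1+\sigma_j)$, and the other steps are unchanged. Hence \eqref{finite} still holds, and the error vanishes if $n\le k$. The examples used for the lower bound in Theorem \ref{main}(a) apply as well. For this larger class, the logarithm of the worst-case error is therefore again asymptotic to $-2k^2/\kappa$ when $k\to\infty$ and $k/\kappa\to0$.

\end{document}
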